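# A SHORT PROOF OF THE PINCER BOUNDS FOR THE MUTUAL CORRELATED AGREEMENT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Chojecki's two-sided bounds on the mutual correlated agreement threshold $\delta_C^*(2^{-128})$ of Reed–Solomon codes with rate $\frac12,\frac14,\frac18$ or $\frac1{16}$, length $n\ge2^{15}$, dimension $k\le2^{40}$ and field size $q<2^{256}$. The original proof imports the unique-decoding proximity gap of Ben-Sasson, Carmon, Ishai, Kopparty and Saraf. We replace that import by a rank test and an induction that deletes one coordinate at a time. A single counting lemma then gives both safe bounds. On the unsafe side, the random-word method of Crites and Stewart replaces the construction of a large list and its conversion into bad slopes. For $q\ge2^{128}$ it shows that the error equals $1$ throughout Chojecki's unsafe interval. The evaluation domain may be arbitrary.

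## 1. Introduction and main result

A central question of the Proximity Prize [PP26, ABF26] is how far mutual correlated agreement (MCA) extends for Reed–Solomon codes when the error must stay at most $2^{-128}$. For the parameters of that challenge, Chojecki [Cho26, Thm. 1.1] placed the threshold between an explicit safe radius and an explicit unsafe radius. We give a simpler proof of his theorem. Below, $\mathrm{RS}[\mathbb F,D,k]$ consists of the evaluations on $D$ of the polynomials of degree less than $k$. The errors $\varepsilon_{\rm ca},\varepsilon_{\rm mca}$ and the threshold $\delta_C^*$ are defined in Section 2.

**Theorem 1.1.** *Let $\mathbb F$ be a field of size $q<2^{256}$, let $D\subseteq\mathbb F$ be any set of $n\ge2^{15}$ points, and let $C=\mathrm{RS}[\mathbb F,D,k]$, where $k\le2^{40}$ and $\rho=k/n$ is one of the following rates:*

| $\rho$ | $1/2$ | $1/4$ | $1/8$ | $1/16$ |
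|---|---|---|---|---|
| $\alpha_\rho$ | $1/300$ | $3/1000$ | $41/20000$ | $3/2500$ |
| $g_\rho$ | $2^{-9}$ | $2^{-9}$ | $2^{-9}$ | $2^{-10}$ |

*Write $s_\rho:=\lceil\alpha_\rho n\rceil$ and $\delta^*:=\delta_C^*(2^{-128})$.*

1. *For $q<2^{128}$ we have $\delta^*=0$.*

2. *For $q\ge2^{128}$ we have*
$$\varepsilon_{\rm ca}(C,\delta)=\varepsilon_{\rm mca}(C,\delta)=1\qquad\text{for all }\delta\in[1-\rho-s_\rho/n,\ 1-\rho),$$
*and so $\delta^*\le1-\rho-s_\rho/n$. In particular, plain correlated agreement fails on the nonempty interval $[1-\rho-s_\rho/n,\ 1-\rho-g_\rho)$.*

3. *For $q\ge2^{128}n$ we have*
$$\frac1n\Big\lfloor\frac{n-k}3\Big\rfloor\le\frac1n\Big\lfloor\frac{n-k}2\Big\rfloor\le\delta^*\le1-\rho-\frac{s_\rho}n.$$
*The upper bound is less than three times the first lower bound and less than twice the second.*

4. *For $2^{128}\le q<2^{128}n$ we have $r^*/n\le\delta^*\le1-\rho-s_\rho/n$, where*
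$$r^*:=\min\big(\lfloor(n-k)/3\rfloor,\ \lfloor2^{-128}q\rfloor-1\big).$$

This contains [Cho26, Thm. 1.1], where $D$ is a multiplicative coset of even order and the error in (2) is only asserted to exceed $2^{-128}$.

The proof uses no external coding theorem. On the unsafe side, Chebyshev's inequality shows that a random line in direction $X^k$ can lie entirely near the code (Theorem 3.1). On the safe side, there are at most $r+1$ bad slopes at radius $r/n$ as soon as any three of their error vectors are jointly supported on at most $n-k$ points (Lemma 4.1). This condition is automatic when $3r\le n-k$. When $2r\le n-k$, it holds whenever there are more than $n$ bad slopes (Lemmas 4.2 and 4.3).

Several of these ideas come from earlier work. The second-moment method for random words, the direction $X^k$, and the conclusion that the error can equal $1$ are due to Crites and Stewart [CS25]. Diamond and Gruen [DG25] also bound the error below by the probability that a random word is near the code. Section 3 specializes this method to $q\ge2n^2$, where the variance is bounded by a geometric series. That estimate suffices for the constants $\alpha_\rho$, so the locator-prefix lists and deep-point conversion of [Cho26] are not needed. Lemma 4.1 rests on the familiar collinearity argument below a third of the distance; see [AHIV17] and [DP24, §2.1]. It merges that argument with the count of tangent slopes in [Cho26, Thms. 4.1, 4.2].

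The main simplification is at half the distance. There [Cho26] relies on [BCIKS20, Thm. 4.1], whose proof solves the Berlekamp–Welch system [WB86] with a formal slope and then applies the bivariate divisibility lemma of Polishchuk and Spielman [PS94]. The refinement in [BCHKS25] has the same structure. Li, Xing, Yuan and Zhu [LXYZ26] avoid the divisibility lemma by counting error incidences, but still construct bivariate interpolants and prove that one divides the other. For Reed–Solomon lines their bound is $\max(r+1,\,2n/(n-k+1-2r))$ slopes. This is better than $n$ at smaller radii, but equals $2n$ when $2r=n-k$, whereas (3) needs $n$. We also use the Berlekamp–Welch system and an incidence count, but we need only the rank of the system. The deletion argument of Lemma 4.3, for which we know no earlier source, removes the interpolants and the divisibility step altogether.

## 2. Definitions

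Let $\mathbb F$ be a field of size $q$, let $D\subseteq\mathbb F$ have $n$ points, and let $C=\mathrm{RS}[\mathbb F,D,k]$ with $1\le k<n$ and $\rho=k/n$. A *word* is an element of $\mathbb F^D$, and its *weight* is the size of its support. We identify each codeword with its polynomial. Thus values at any $k$ points determine exactly one codeword, and a codeword with $k$ zeros is zero.

Fix words $f_1,f_2$ and a radius $\delta\in(0,1)$. Call $S\subseteq D$ *large* if $|S|\ge(1-\delta)n$, and *explained* if each of $f_1,f_2$ agrees on $S$ with some codeword. A *witness* for a slope $\gamma\in\mathbb F$ is a pair $(c,S)$ with $c\in C$, $S$ large, and $f_1+\gamma f_2=c$ on $S$. The witness *fails* if $S$ is not explained. As in [ABF26, Cho26], the slope $\gamma$ is

- *CA-bad* if it has a witness and no large set is explained;
- *MCA-bad* if it has a failing witness.

The errors $\varepsilon_{\rm ca}(C,\delta)$ and $\varepsilon_{\rm mca}(C,\delta)$ are the largest fractions of slopes that are bad in the respective senses, over all pairs $(f_1,f_2)$. A CA-bad slope is MCA-bad by definition, so $\varepsilon_{\rm ca}\le\varepsilon_{\rm mca}$.

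**Definition 2.1.** The threshold $\delta_C^*(\varepsilon^*)$ is the supremum of the radii $\delta\in(0,1-\rho)$ with $\varepsilon_{\rm mca}(C,\delta)\le\varepsilon^*$. It is $0$ if there are no such radii.

With $\mathrm H_2$ the binary entropy function, we use the standard bound
$$\binom nm\ge\frac{2^{n\mathrm H_2(m/n)}}{n+1}\qquad(0<m<n).\tag{1}$$
It holds because, for $p=m/n$, the term of index $m$ is the largest of the $n+1$ terms in the binomial expansion of $(p+(1-p))^n=1$.

## 3. The unsafe side

**Theorem 3.1** (a line of bad slopes)**.** *Let $s$ be an integer with $1\le s<n-k$, and suppose that*
$$q\ge2n^2\qquad\text{and}\qquad\binom n{k+s}>2q^{s+1}.$$
*Then $\varepsilon_{\rm ca}(C,\delta)=1$ for all $\delta\in[1-\rho-s/n,\ 1-\rho)$.*

*Proof.* Let $u$ be a uniformly random word. For $S\subseteq D$ of size $k+s$, let $A_S$ be the event that $u$ agrees with a codeword on $S$. It has probability $q^{-s}$. The number $N$ of these events that occur therefore has mean
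$$\mu=\binom n{k+s}q^{-s}>2q.$$

Take two such sets $S,S'$, put $i=|S'\setminus S|$, and choose $J\subseteq S'\setminus S$ of size $\min(i,s)$. The values of $u$ outside $J$ decide whether $A_S$ occurs. Since $|S'\setminus J|\ge k$, they also leave at most one choice of $u|_J$ for which $A_{S'}$ occurs. Hence
$$\Pr[A_S\cap A_{S'}]\le q^{-s-\min(i,s)}\le q^{-2s}+q^{-s-i}.$$
For given $S$ and $i$ there are at most $n^{2i}$ sets $S'$. Summing the covariances and applying Chebyshev's inequality gives
$$\operatorname{Var}N\le\mu\sum_{i\ge0}\Big(\frac{n^2}q\Big)^i\le2\mu,\qquad\Pr[N=0]\le\frac2\mu<\frac1q.$$

Put $f_2=X^k|_D$. Each of the $q$ words $u+\gamma f_2$ is uniformly distributed. By the union bound there is a word $f_1$ such that every $f_1+\gamma f_2$ agrees with a codeword on $k+s\ge(1-\delta)n$ points. So every slope has a witness. But $f_2$ agrees with any codeword on at most $k<(1-\delta)n$ points, so no large set is explained. All slopes are therefore CA-bad. □

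**Corollary 3.2** (the challenge parameters)**.** *Under the hypotheses of Theorem 1.1, if $q\ge2^{128}$, then Theorem 3.1 applies with $s=s_\rho$.*

*Proof.* We have $n\le16k\le2^{44}$, so $q\ge2n^2$ and $\log_2(n+1)<45$. Also $\rho<(k+s)/n<0.6$. By concavity, $\mathrm H_2((k+s)/n)\ge\min(\mathrm H_2(\rho),\mathrm H_2(0.6))$, and this minimum exceeds $256\alpha_\rho+0.018$ at each rate:

| $\rho$ | $1/2$ | $1/4$ | $1/8$ | $1/16$ |
|---|---|---|---|---|
| the minimum, rounded down | $0.970$ | $0.811$ | $0.543$ | $0.337$ |
| $256\alpha_\rho$, rounded up | $0.854$ | $0.768$ | $0.5248$ | $0.3072$ |

Since $\alpha_\rho n>s-1$ and $0.018n>589$, the bound (1) gives
$$\log_2\binom n{k+s}>256(s-1)+589-45=256(s+1)+32>\log_2(2q^{s+1}).\qquad\square$$

## 4. The safe side

Fix words $f_1,f_2$ and an integer $r\ge0$. An *$r$-error family* is a family of words $(e_\gamma)_{\gamma\in\Gamma}$, indexed by a set $\Gamma\subseteq\mathbb F$, such that each $e_\gamma$ has weight at most $r$ and
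$$f_1+\gamma f_2-e_\gamma\in C.$$
The example we need has $r=\lfloor\delta n\rfloor$, with $\Gamma$ the set of MCA-bad slopes. For each $\gamma\in\Gamma$ choose a failing witness $(c_\gamma,S_\gamma)$ and put
$$e_\gamma:=f_1+\gamma f_2-c_\gamma.\tag{2}$$
This word vanishes on $S_\gamma$, so its weight is at most $r$.

**Lemma 4.1** (collinear errors)**.** *If any three of the words (2) are jointly supported on at most $n-k$ points, then $|\Gamma|\le r+1$.*

*Proof.* We may assume that $\Gamma$ contains two distinct slopes $\gamma_0,\gamma_1$. Put $b:=(e_{\gamma_1}-e_{\gamma_0})/(\gamma_1-\gamma_0)$, so that $f_2-b\in C$. For $\gamma\in\Gamma$, the word $e_\gamma-e_{\gamma_0}-(\gamma-\gamma_0)b$ is a codeword, and by hypothesis it has at least $k$ zeros. Therefore
$$e_\gamma=e_{\gamma_0}+(\gamma-\gamma_0)b.$$
If $b$ vanished on $S_\gamma$, the codewords $c_\gamma-\gamma(f_2-b)$ and $f_2-b$ would explain $S_\gamma$. So some $x\in S_\gamma$ has $b(x)\ne0$. Since $e_\gamma(x)=0$, we get
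$$\gamma=\gamma_0-e_{\gamma_0}(x)/b(x).$$
For $\gamma\ne\gamma_0$, the point $x$ must lie in the support of $e_{\gamma_0}$. This leaves at most $r$ values of $\gamma$ besides $\gamma_0$. □

The next two lemmas concern arbitrary error families on arbitrary domains.

**Lemma 4.2** (rank test)**.** *Let $r\ge1$ and $n\ge k+2r-1$. If more than $r$ members of an $r$-error family have weight less than $r$, then all of them do.*

*Proof.* For $\gamma\in\Gamma$ consider the homogeneous linear system
$$A(x)\big(f_1(x)+\gamma f_2(x)\big)=B(x)\qquad(x\in D),$$
whose $k+2r-1$ unknowns are the coefficients of polynomials $A,B$ with $\deg A<r$ and $\deg B<k+r-1$. Let $c$ be the codeword $f_1+\gamma f_2-e_\gamma$.

If $e_\gamma$ has weight less than $r$, then $A=\prod_{e_\gamma(x)\ne0}(X-x)$ and $B=Ac$ form a nonzero solution.

If $e_\gamma$ has weight $r$, there is no nonzero solution. Indeed, for any solution, $B-Ac$ has degree less than $k+r-1$ and vanishes at the $n-r\ge k+r-1$ zeros of $e_\gamma$. So $B=Ac$, and the system becomes $Ae_\gamma=0$ on $D$. Then $A$ has $r$ roots, which forces $A=B=0$.

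Thus $e_\gamma$ has weight less than $r$ exactly when all $(k+2r-1)\times(k+2r-1)$ minors of the system vanish at $\gamma$. Only the $r$ columns belonging to $A$ depend on $\gamma$, so each minor is a polynomial in $\gamma$ of degree at most $r$. If it has more than $r$ roots, it vanishes identically. □

**Lemma 4.3** (common support)**.** *Let $n\ge k+2r$. If an $r$-error family has $|\Gamma|>n$, then all its members are supported on a single set of at most $r$ points.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. For $r\ge1$, say that a point $x$ *lowers* $\gamma$ if the restriction of $e_\gamma$ to $D\setminus\{x\}$ has weight less than $r$. Each $\gamma$ is lowered by at least $r$ points: by the points of its support if $e_\gamma$ has weight $r$, and by every point otherwise. Since $|\Gamma|>n$, some point $x$ lowers more than $r$ slopes.

The domain $D\setminus\{x\}$ has at least $k+2r-1$ points, so Lemma 4.2 applies to the restricted family and shows that $x$ lowers every slope. The restrictions therefore form an $(r-1)$-error family for $\mathrm{RS}[\mathbb F,D\setminus\{x\},k]$. By induction they are supported on a single set of at most $r-1$ points. Add $x$ to this set. □

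**Theorem 4.4** (safe radii)**.** *Let $C=\mathrm{RS}[\mathbb F,D,k]$, $\delta\in(0,1)$ and $r=\lfloor\delta n\rfloor$.*

1. *If $3r\le n-k$, then $\varepsilon_{\rm mca}(C,\delta)\le(r+1)/q$.*
2. *If $2r\le n-k$, then $\varepsilon_{\rm mca}(C,\delta)\le n/q$.*

*Proof.* Fix a pair $(f_1,f_2)$ and form the family (2). If $3r\le n-k$, Lemma 4.1 applies directly. If $2r\le n-k$ and $|\Gamma|>n$, then Lemma 4.3 places all the errors on at most $r\le n-k$ points. Lemma 4.1 then gives $|\Gamma|\le r+1\le n$, a contradiction. □

## 5. Proof of Theorem 1.1

(1) Take $f_1=0$ and $f_2=X^k|_D$, which is not a codeword. At every radius, $(0,D)$ is a failing witness for the slope $0$. So $\varepsilon_{\rm mca}(C,\delta)\ge1/q>2^{-128}$ for all $\delta$, and $\delta^*=0$.

(2) Corollary 3.2 and Theorem 3.1 give $\varepsilon_{\rm ca}=1$ on the stated interval, hence also $\varepsilon_{\rm mca}=1$. The bound on $\delta^*$ follows from Definition 2.1. The last interval is nonempty because $s_\rho/n\ge\alpha_\rho>g_\rho$.

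(3) At $\delta=\frac1n\lfloor(n-k)/2\rfloor$, Theorem 4.4(2) gives $\varepsilon_{\rm mca}\le n/q\le2^{-128}$. This proves both lower bounds, and the upper bound is (2). Since $s_\rho\ge40$, for $j\in\{2,3\}$ we have
$$n-k-s_\rho<n-k-(j-1)\le j\Big\lfloor\frac{n-k}j\Big\rfloor,$$
which gives the two ratios.

(4) The upper bound is again (2), and the lower bound is trivial if $r^*=0$. Otherwise, Theorem 4.4(1) at $\delta=r^*/n$ gives $\varepsilon_{\rm mca}\le(r^*+1)/q\le2^{-128}$, so $\delta^*\ge r^*/n$. □

## 6. What remains

The argument simplifies the proof of the bounds on $\delta^*$ but does not narrow the gap between them. The safe argument stops at half the distance because the rank test needs $k+2r-1$ coordinates after a deletion. The unsafe argument assumes $q\ge2n^2$. This costs nothing in Theorem 1.1, but the list conversion of [Cho26] needs only $q>n$ and so also applies to smaller fields. We do not treat the subfield certificates or sparse reductions of [Cho26], which its main theorem does not use.
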